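# Constant-Factor Optimality of Proportional Rollouts for Sensor Tasking under Polynomial Error Growth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree search methods for catalog maintenance need a rollout policy to propose observations. Fedeler, Holzinger, and Whitacre draw an object with probability proportional to its uncertainty in measurement space, and find that a search built on this draw outperforms a greedy tasker. This paper asks how well the draw performs with no search at all. We first treat independent, continuously visible objects with sampled linear time-invariant dynamics, no exponentially growing modes, nondegenerate process noise, and isotropic measurement noise. A single observer that samples in proportion to mean-square prediction error is shown to attain a long-run error within a constant factor of the best schedule. The factor depends only on the state dimension, and not on catalog size, cadence, or noise levels. For time-varying models with regular polynomial error growth and recurring visibility, a similar bound, with an added measurement noise term, holds on all but a prescribed fraction of steps. This case includes linearized two-body orbits with nondegenerate viewing geometry. In contrast, on catalogs of $N$ random walks, a converged search with the covariance trace reward and discount $\Gamma<1$ can be worse than its own rollout by a factor approaching $1+(N-1)(1-\Gamma)/2$, at any search depth.

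## 1. INTRODUCTION

Catalog maintenance in Space Situational Awareness requires a few sensors to be shared among many objects whose uncertainties grow at different rates. Fedeler et al. [1] approach this problem with Monte Carlo Tree Search (MCTS). One of their rollout policies scores objects by uncertainty in measurement space, following Erwin et al. [2], and draws an object with probability proportional to its score. Their greedy baseline selects the largest score. The search performs better, and the improvement is credited to lookahead. The two taskers also differ in that one samples where the other maximizes, and the proportional draw is not evaluated on its own. This raises two questions: how good is the rollout by itself, and must search improve on it?

Guarantees for Kalman filter scheduling are available in several settings. Le Ny et al. [3] approach the optimum in continuous time, using a semidefinite program and arbitrarily fast switching. Gupta et al. [4] bound the covariance under fixed selection probabilities. Dance and Silander [5] establish index structure for scalar objects. Kadota et al. [6] obtain a factor of two for age of information, which corresponds to random walks observed without noise. Trace objectives are generally not submodular [7], and greedy guarantees typically concern single-step error reduction [8] or entropy [9]. For general linear systems, design-time sensor selection has no polynomial-time constant-factor approximation unless P = NP [10].

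The closest ideas come from low-rank matrix approximation. There, sampling in proportion to residual variance is known as adaptive sampling [11] or randomly pivoted Cholesky [12, 13], and it is known to avoid the failures of greedy pivoting. We borrow the cancellation of sampling probabilities against determinant factors from Deshpande and Vempala [11], and the use of convexity on the expected update from Chen et al. [12]. Those results concern a fixed matrix. A catalog also has dynamics, renewed uncertainty, and measurement noise, and its benchmark is an infinite-horizon schedule.

This paper makes three contributions.

1. For the time-invariant catalogs described in the abstract, proportional sampling is within a constant factor of the best schedule in measurement-space error (Theorem 1). A noise term in the score costs only an additive amount.
2. For time-varying catalogs with regular polynomial growth and recurring visibility, a bound of the same kind holds on most steps (Theorem 2).
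3. On an explicit catalog of $N$ random walks, exact receding-horizon search loses a factor of order $N$ divided by its effective depth (Theorem 3). Sampling by any nonnegative power of the score other than the first also loses a power of $N$.

To our knowledge, Theorem 1 gives the first approximation ratio for long-run mean-square error, with vector states and partial noisy measurements at a fixed cadence, that is independent of both catalog size and signal-to-noise ratio. The policy needs nothing beyond the current filter covariances.

Section II describes the model and the rollout. Section III proves the two bounds. Section IV applies them to orbital dynamics and compares the rollout with search.

## 2. CATALOG MAINTENANCE AND ROLLOUT POLICIES

### 2.1 Catalog Model

Consider $N$ independent linear-Gaussian objects with state dimension at most $n$. Object $i$ has invertible transition matrices $A_{i,t}$, process noise covariances $Q_{i,t}\succeq0$, and initial covariance $P_{i,0}\succ0$. At each step, each of $m$ observers makes at most one noisy linear measurement of one object. We call such a measurement a *look*.

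Fix one observer, with measurement matrices $H_{i,t}\ne0$ and noise covariances $R_i\succ0$. All coefficients and visibility windows are deterministic, as they are when one linearizes about nominal orbits. Indices are dropped when they are clear. A look replaces $P$ by

$$P-PH^TS^{-1}HP=(P^{-1}+H^TR^{-1}H)^{-1},\qquad S=HPH^T+R. \tag{1}$$

If $P_t^+$ is the covariance after all looks at step $t$, then $P_{t+1}=A_tP_t^+A_t^T+Q_t$.

The mean-square prediction error of an object in measurement space is $\varepsilon(P)=\operatorname{tr}(HPH^T)$. For a telescope this is the expected squared pointing error. Writing $\langle\cdot\rangle_T$ for the average over $t=0,\dots,T-1$, define

$$E_t=\sum_{i\text{ visible at }t}\varepsilon(P_{i,t}),\qquad J^*=\liminf_{T\to\infty}\ \min_{\text{schedules}}\ \langle E_t\rangle_T .$$

The minimum is over joint schedules of all $m$ observers. Covariances depend only on the looks taken, so $J^*$ also bounds every adaptive or randomized policy from below. We assume $J^*<\infty$, since otherwise the upper bounds are trivial.

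The *age* of an object at step $t$ is the time since its last earlier look, or $t+1$ if there has been none.

### 2.2 Proportional Rollouts

The score in [1] is $\alpha\operatorname{tr}(HPH^T)+(1-\alpha)\operatorname{tr}R$. Dividing by $\alpha$ and setting $\eta=(1-\alpha)/\alpha$, we write

$$s_{i,t}=\varepsilon(P_{i,t})+\eta\operatorname{tr}R_i,\qquad Z_t=\sum_{i\text{ visible at }t}s_{i,t},\qquad \rho=\sum_{i=1}^N\operatorname{tr}R_i .$$

The *proportional rollout* selects visible object $i$ with probability $s_{i,t}/Z_t$. We allow the endpoint $\eta=0$. When $\eta=1$, the score is the trace of the innovation covariance $S$.

## 3. BOUNDS AND METHODOLOGY

Two definitions are needed. For $1\le\ell\le t$, let $V_{i,t}(\ell)$ be the prediction error at step $t$ given the exact state at step $t-\ell$. With $\Phi$ the state transition matrix,

$$V_{i,t}(\ell)=\sum_{k=0}^{\ell-1}\varepsilon\big(\Phi(t,t-k)\,Q_{t-k-1}\,\Phi(t,t-k)^T\big).$$

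**Definition: Regular Growth.** A catalog has regular growth, with constant $\kappa\ge1$ and integer exponent $\nu\ge1$, if there are functions $f_i$ such that

$$f_i(\ell)\le V_{i,t}(\ell)\le\kappa\max(1,\ell/k)^\nu f_i(k) \tag{2}$$

whenever object $i$ is visible at $t$, $1\le\ell\le t$, and $k\ge1$. We also require $\varepsilon(\Phi(t,0)P_0\Phi(t,0)^T)$ to grow at most polynomially over visible steps.

**Definition: Stationary Catalog.** A catalog is stationary if every object satisfies the following.

- It follows $dx=F_ix\,d\tau+B_i\,dW$, sampled at cadence $\Delta$, where all eigenvalues of $F_i$ have nonpositive real part. Jordan blocks are allowed.
- Its sampled process noise satisfies $Q_i\succ0$.
- It is always visible, and all observers see it through the same constant $H_i$, with noise $R_i=r_iI$.

**Theorem 1.** *Every stationary catalog has regular growth with $\kappa=(4n)^{2n-1}$ and $\nu=2n-1$. Let $\eta\ge0$ and $0<c\le1$. Suppose that in such a catalog the observer always selects object $i$ with conditional probability at least $c\,s_{i,t}/Z_t$. Then, whatever the other observers do,*

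$$\limsup_{T\to\infty}\langle\mathbb E E_t\rangle_T\le CJ^*+\eta\rho,\qquad C=8\kappa\,\nu!\left(1+\frac{32n(m+1)}{c}\right)^{\nu}.$$

*Any other growth constants valid for the catalog may be used in $C$.*

The rollout itself is the case $c=1$. For $\eta=0$ the bound is purely multiplicative.

**Theorem 2.** *Suppose a catalog has regular growth, and the steps at which each object is visible have lower density at least $\phi>0$. Let the observer follow the proportional rollout with $\eta=1$, and let $0<b\le1$. Then almost surely, whatever the other observers do,*

$$\limsup_{T\to\infty}\left\langle\log_+\frac{E_t}{C_bJ^*+\rho}\right\rangle_T\le b,\qquad C_b=\frac{2\kappa\,\nu!}{\phi}\left(1+\frac{2n(m+1)}{b\phi}\right)^{\nu},$$

*where $\log_+x=\log\max(1,x)$. In particular, $E_t\le e\,(C_bJ^*+\rho)$ outside a set of steps of upper density at most $b$.*

Both proofs compare the volume of the true covariance with that of a smaller one. Propagation cannot increase the ratio of these volumes, while proportional sampling reduces it whenever the true error is too large.

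### 3.1 Filtering Contracts Volume Ratios

The following facts are standard in substance. Related contraction properties are given by Bougerol [14].

**Lemma 1.** *Let $P\succeq M\succ0$.*

*(a) Apply the same look to both matrices, with innovation covariances $S,S'$ and results $P^+,M^+$. Then $P^+\succeq M^+$, and*

$$\frac{\det P^+}{\det M^+}\le\frac{\operatorname{tr}S'}{\operatorname{tr}S}\cdot\frac{\det P}{\det M}\le\frac{\det P}{\det M}.$$

*(b) For invertible $A$ and $Q\succeq0$,*

$$\frac{\det(APA^T+Q)}{\det(AMA^T+Q)}\le\frac{\det P}{\det M}.$$

*Proof.* (a) The ordering follows from the information form of Equation 1, and $\det P^+=\det P\det R/\det S$. Since $S\succeq S'$, every eigenvalue of $S'^{-1}S$ is at least one, so none exceeds their product. Thus $S\preceq(\det S/\det S')S'$. Taking traces gives $\det S'/\det S\le\operatorname{tr}S'/\operatorname{tr}S\le1$.

(b) Write $P=M+BB^T$. The two ratios are $\det(I+B^TA^T(AMA^T+Q)^{-1}AB)$ and $\det(I+B^TM^{-1}B)$. The claim follows from $A^T(AMA^T+Q)^{-1}A\preceq M^{-1}$. ∎

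### 3.2 Optimal Schedules Bound a Discounted Covariance

Choose horizons $L\to\infty$ and optimal schedules whose costs tend to $J^*$. Let $K_i$ count the looks at object $i$. Pass to a subsequence along which each $K_i/L$ converges, and the contribution of each object to the cost converges to some $J_i$. Set $u_i=\lim K_i/L+1/N$ and $\mu=m+1$. Then

$$\sum_iJ_i=J^*,\qquad \sum_iu_i\le\mu. \tag{3}$$

For $\lambda>0$, define a discounted covariance, which receives no looks, by

$$X_0=P_0,\qquad X_{t+1}=e^{-\lambda}A_tX_tA_t^T+Q_t. \tag{4}$$

**Lemma 2.** *Assume regular growth and visibility density at least $\phi$. As $t\to\infty$ over the steps at which object $i$ is visible,*

$$\limsup\varepsilon(X_{i,t})\le\frac{2\kappa\,\nu!}{\phi}\left(1+\frac{2u_i}{\phi\lambda}\right)^{\nu}J_i .$$

*Proof.* Let $k=\lceil\phi/(2u_i)\rceil$. In the chosen schedules, the age is below $k$ on at most $(K_i+1)(k-1)$ steps, which is at most $\phi L/2$ for large $L$. At every other visible step $t\ge k$, the error is at least $V_{i,t}(k)\ge f_i(k)$. Therefore $J_i\ge\phi f_i(k)/2$.

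Let $\xi$ be a standard exponential variable and $\tau=\lceil\xi/\lambda\rceil$, so that $\Pr(\tau>j)=e^{-\lambda j}$. Unrolling Equation 4 gives

$$\varepsilon(X_{i,t})=\mathbb E\,V_{i,t}(\min(\tau,t))+o(1).$$

We have $\max(1,\tau/k)\le1+\xi/(\lambda k)$. Also $\mathbb E(1+a\xi)^\nu\le\nu!(1+a)^\nu$ for $a\ge0$, since $\mathbb E\xi^j=j!$. By Equation 2, the expectation above is at most $\kappa\,\nu!\,(1+1/(\lambda k))^\nu f_i(k)$. Substituting the bounds on $k$ and $f_i(k)$ gives the result. ∎

### 3.3 Proof for Time-Varying Catalogs

We now prove Theorem 2. Set $\lambda_i=bu_i/(n\mu)$, so that $n\sum_i\lambda_i\le b$, and let $X_{i,t}$ use discount rate $\lambda_i$.

Run a shadow filter from $M_{i,0}=P_{i,0}$. It receives the same looks as the true filter, but propagates by $M_{t+1}=e^{-\lambda_i}A_tM_t^+A_t^T+Q_t$. By induction, $0\prec M_{i,t}\preceq P_{i,t}$ and $M_{i,t}\preceq X_{i,t}$. Define

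$$\Pi_t=\prod_i\frac{\det P_{i,t}}{\det M_{i,t}}\ge1,\qquad W_t=\sum_{i\text{ visible at }t}\big(\varepsilon(X_{i,t})+\operatorname{tr}R_i\big).$$

Suppose the observer selects object $I$. Apply Lemma 1(a) to this look and then to the looks of the other observers. Next apply Lemma 1(b) to each pair $P_t^+\succeq e^{-\lambda_i}M_t^+$. This gives

$$\Pi_{t+1}\le e^b\,\Pi_t\,\frac{\operatorname{tr}S'_I}{\operatorname{tr}S_I}.$$

The selection probability is $\operatorname{tr}S_I/Z_t$, which cancels the denominator. Hence

$$\mathbb E[\Pi_{t+1}\mid\text{past}]\le e^b\,\Pi_t\,\frac{\sum_{i\text{ visible}}\operatorname{tr}S'_i}{Z_t}\le e^b\,\Pi_t\min\left(1,\frac{W_t}{Z_t}\right).$$

These ratios are read as one when nothing is visible. It follows that

$$e^{-bT}\,\Pi_T\prod_{t<T}\max(1,Z_t/W_t)$$

is a nonnegative supermartingale, and is therefore almost surely bounded. Since $\Pi_T\ge1$, we obtain $\limsup\langle\log_+(Z_t/W_t)\rangle_T\le b$. Lemma 2 and Equation 3 give $\limsup W_t\le C_bJ^*+\rho$. As $E_t\le Z_t$, Theorem 2 follows. ∎

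### 3.4 Growth and Steady States of Stationary Catalogs

Theorem 1 bounds the mean error, and it does so even when the score omits the noise. This requires two more lemmas.

**Lemma 3.** *A stationary catalog has regular growth with $\kappa=(4n)^{2n-1}$ and $\nu=2n-1$.*

*Proof.* Here $V(\ell)=\int_0^{\ell\Delta}\|He^{Fs}B\|^2ds$ in the Frobenius norm, and we take $f=V$. The initial covariance grows polynomially and $V$ is nondecreasing, so only the case $\ell\ge k$ of Equation 2 needs proof. The constants increase with $n$, so we may take the dimension to be exactly $n$.

Let $h=k\Delta/n$ and $\hat A=e^{Fh}$. The eigenvalues $z_1,\dots,z_n$ of $\hat A$ lie in the closed unit disk. Newton interpolation and the Cayley–Hamilton theorem give

$$\hat A^j=\sum_{l=0}^{n-1}d_{j,l}\prod_{p=1}^{l}(\hat A-z_pI),$$

where $d_{j,l}$ is the divided difference of $z^j$ at $z_1,\dots,z_{l+1}$. This is a sum of $\binom jl$ monomials in the eigenvalues, so $|d_{j,l}|\le j^l$.

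Thus $\hat A^j$ is a combination of $I,\dots,\hat A^{n-1}$ whose coefficients have total modulus at most $\sum_{l<n}(2j)^l\le(1+2j)^{n-1}$. The $L^2$ norm of $He^{Fs}B$ on $[jh,(j+1)h]$ is therefore at most $(1+2j)^{n-1}V(k)^{1/2}$. Summing the squares over $j<\lceil n\ell/k\rceil\le2n\ell/k$ yields $V(\ell)\le(4n\ell/k)^{2n-1}V(k)$. ∎

**Lemma 4.** *Let $A$ be invertible, $Q',G'\succeq0$, and $\lambda\ge0$. Suppose $0\prec P^+\preceq P$ and $X\succ0$ satisfy*

$$P=AP^+A^T+Q',\qquad X\succeq e^{-\lambda}A(X^{-1}+G')^{-1}A^T+Q'. \tag{5}$$

*Then there is $M\succ0$, with $M\preceq P$ and $M\preceq X$, such that*

$$\operatorname{tr}\big[(P-M)P^{-1}(P-P^+)P^{-1}\big]\le n\lambda+\operatorname{tr}(MG').$$

*Proof.* Let $M$ maximize the determinant over the compact set of positive semidefinite matrices lying below both $P$ and $X$. Then $M\succ0$. Put

$$G=(P^+)^{-1}-P^{-1}\succeq0,\qquad M^+=e^{-\lambda}(M^{-1}+G+G')^{-1}.$$

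We have $M^+\preceq P^+$ and $M^+\preceq e^{-\lambda}(X^{-1}+G')^{-1}$. So $AM^+A^T+Q'$ also lies below both $P$ and $X$, and its determinant is at most $\det M$. Lemma 1(b) now gives $\det P/\det M\le\det P^+/\det M^+$. Taking logarithms,

$$\log\det(I+PG)\le n\lambda+\log\det(I+M(G+G'))\le n\lambda+\log\det(I+MG)+\operatorname{tr}(MG').$$

The last step uses concavity of $\log\det$ and $(M^{-1}+G)^{-1}\preceq M$.

The function $Y\mapsto\log\det(I+G^{1/2}YG^{1/2})$ is also concave. By the Woodbury identity, its gradient at $P$ is $P^{-1}(P-P^+)P^{-1}$. The trace in the statement is therefore at most $\log\det(I+PG)-\log\det(I+MG)$. ∎

### 3.5 Proof Conclusion

We now prove Theorem 1.

**Averaging.** Fix an object and a horizon $T\ge2$, and define

$$P=\langle\mathbb EP_t\rangle_T,\qquad P^+=\frac1T\sum_{t=0}^{T-2}\mathbb EP_t^+,\qquad Q'=\frac{P_0+(T-1)Q}{T},\qquad \bar Z=\langle\mathbb EZ_t\rangle_T .$$

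Then

$$P=AP^+A^T+Q',\qquad P-P^+\succeq\langle\mathbb E(P_t-P_t^+)\rangle_T. \tag{6}$$

Take $T$ large enough that $Q'\preceq2Q$ for every object.

**The gain from a look.** Set

$$\theta=\frac{u_i\bar Z}{8\mu},\qquad z=\frac{\bar Z}{c}\left(1+\frac r\theta\right),\qquad \chi_t=\mathbf 1\{\varepsilon(P_t)\ge\theta\},\qquad U=\langle\mathbb E\chi_tP_t\rangle_T .$$

Note that $0\preceq U\preceq P$ and $\varepsilon(P-U)\le\theta$.

The object is selected with probability at least $c\,\varepsilon(P_t)/Z_t$, and $S\preceq(\varepsilon(P_t)+r)I$. Other looks only reduce the covariance. Equation 1 therefore gives

$$\mathbb E[P_t-P_t^+\mid\text{past}]\succeq\frac{c}{1+r/\theta}\cdot\frac{(\chi_tP_tH^T)(\chi_tP_tH^T)^T}{Z_t}.$$

Average over time and randomness, and apply the Cauchy–Schwarz inequality to each quadratic form. With Equation 6, this yields $P-P^+\succeq UH^THU/z$. Equivalently,

$$P^{-1}(P-P^+)P^{-1}\succeq\tilde H^T\tilde H/z,\qquad \tilde H=HUP^{-1}. \tag{7}$$

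The matrix $\tilde H$ is close to $H$. Indeed $(P-U)P^{-1}(P-U)\preceq P-U$, so

$$\operatorname{tr}\big[(H-\tilde H)P(H-\tilde H)^T\big]\le\theta. \tag{8}$$

Let $(X,\lambda,G')$ satisfy Equation 5, and take $M$ from Lemma 4. Consider the seminorm $\|B\|_*^2=\operatorname{tr}[B(P-M)B^T]$. Lemma 4 and Equation 7 give $\|\tilde H\|_*^2\le z(n\lambda+\operatorname{tr}MG')$, and Equation 8 gives $\|H-\tilde H\|_*^2\le\theta$. Since $\|H\|_*^2=\varepsilon(P)-\varepsilon(M)$ and $M\preceq X$, we find

$$\varepsilon(P)\le\varepsilon(X)+2\theta+2z\big(n\lambda+\operatorname{tr}MG'\big). \tag{9}$$

The choice of $X$ depends on the measurement noise.

**Precise measurements, $r\le\theta$.** Here $z\le2\bar Z/c$. Take

$$\lambda=\frac{c\,u_i}{16n\mu},\qquad G'=0,\qquad X=2\sum_{k\ge0}e^{-\lambda k}A^kQ(A^k)^T .$$

Equation 5 holds because $Q'\preceq2Q$. The matrix $X$ is twice the limit of Equation 4, so Lemma 2 with $\phi=1$ gives $\varepsilon(X)\le CJ_i/2$. Equation 9 becomes

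$$\varepsilon(P)\le\frac C2J_i+\frac{u_i}{2\mu}\bar Z. \tag{10}$$

**Noisy measurements, $r>\theta$.** Here $z\le16\mu r/(c\,u_i)$. We average the optimal schedule in information form, as Le Ny et al. [3] do in continuous time.

Let $Y_t$ be the inverse covariance under the horizon-$L$ schedule of Section 3.2, and let $a_t$ count its looks at this object at step $t$. Then $Y_{t+1}=\Psi(Y_t+a_tH^TH/r)$, where $\Psi(Y)=(AY^{-1}A^T+Q)^{-1}$. The map $\Psi$ is monotone and concave, since

$$x^T\Psi(Y)x=\min_{Ay+w=x}\big(y^TYy+w^TQ^{-1}w\big).$$

Let $\bar Y$ be the average of $Y_1,\dots,Y_{L-1}$. For large $L$,

$$\bar Y\preceq\Psi(\bar Y+2G'),\qquad\text{where }\ 2G'=\frac{u_i}{r}H^TH+\frac{Y_0}{L-1}.$$

Inverting shows that $X=2\bar Y^{-1}$ satisfies Equation 5 with $\lambda=0$.

Now hold $T$ fixed and let $L\to\infty$. Convexity of the matrix inverse gives $\varepsilon(X)\le2J_i+o(1)$. Using both $M\preceq X$ and $M\preceq P$,

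$$\operatorname{tr}MG'\le\frac{u_i\,\varepsilon(X)}{2r}+\frac{\operatorname{tr}(PY_0)}{2(L-1)}\le\frac{u_iJ_i}{r}+o(1).$$

Equation 9 gives $\varepsilon(P)\le(2+32\mu/c)J_i+2\theta$. This implies Equation 10 in the noisy case as well.

**Summation.** Let $\bar E=\langle\mathbb EE_t\rangle_T$. Sum Equation 10 over the catalog, using Equation 3 and $\bar Z=\bar E+\eta\rho$. The result is

$$\bar E\le\frac C2J^*+\frac12(\bar E+\eta\rho).$$

Thus $\bar E\le CJ^*+\eta\rho$ for all large $T$. Together with Lemma 3, this proves Theorem 1. ∎

## 4. APPLICATION AND COMPARISON

### 4.1 Orbital Dynamics

In the rotating frame, a geostationary object follows the Clohessy–Wiltshire equations, whose eigenvalues are all imaginary or zero. White acceleration noise makes $Q\succ0$, and a ground site has a constant measurement Jacobian. Theorem 1 therefore applies to one site with continuous visibility and equal noise in both angles. Eccentric orbits, moving observers, and nightly windows fall under Theorem 2.

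**Proposition 1.** *Linearize each object about a Keplerian orbit $\vec r(t)$ of eccentricity at most $\bar e<1$, and add isotropic white acceleration noise. Let $H_{i,t}=[\hat H\ \ 0]$ act on position. Suppose there are $h_i>0$ and $g>0$ such that, whenever object $i$ is visible,*

$$\|\hat H\|\le h_i,\qquad |\hat H\dot{\vec r}|\ge g\,h_i|\dot{\vec r}|.$$

*Then the catalog has regular growth with $\nu=3$, and $\kappa$ depends only on $\bar e$ and $g$.*

For right ascension and declination, the hypothesis holds when each object's range varies by a bounded factor and the line of sight stays away from both the polar axis and the line of the object's inertial velocity.

*Proof.* Use units in which the semi-major axis and the mean motion equal one, and let $t$ denote physical time. If $q$ is the noise intensity and $\Phi_{rv}$ is the position-velocity block of $\Phi$, then

$$V(\ell)=q\int_0^{\ell\Delta}\|\hat H\Phi_{rv}(t,t-s)\|^2ds.$$

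For small $s$, the variational equation gives $\Phi_{rv}=sI+O(s^3)$.

The flow can be written as $\psi(\omega(x)s,x)$, where $\omega(x)$ is the mean motion and $\psi$ is smooth and $2\pi$-periodic in its first argument. A velocity increment $\delta$ changes $\omega$ by $-3\dot{\vec r}^{\,T}\delta$ to first order. Differentiating the flow gives

$$\Phi_{rv}(t,t-s)=-3s\,\dot{\vec r}(t)\,\dot{\vec r}(t-s)^T+O(1),$$

and shows that $\Phi$ grows at most linearly. These estimates are uniform, and the speed is bounded above and below, because the relevant states form a compact set.

Hence $\|\hat H\Phi_{rv}\|/(h_is)$ is bounded above for all $s>0$, and is bounded away from zero outside a fixed interval $[s_0,s_1]\subset(0,\infty)$. After integration, $V(\ell)$ lies between two constant multiples of $qh_i^2(\ell\Delta)^3$. Taking $f_i$ to be the lower of the two gives Equation 2. ∎

### 4.2 Random Walks

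For the rest of this section, take one observer, $\eta=1$, and scalar objects that are always visible, with $A=H=1$ and $Q_i=q_i>0$.

If an object receives $K$ looks in $T$ steps, its ages form at most $K+1$ runs of the form $1,2,\dots$. By the Cauchy–Schwarz inequality,

$$\langle\text{age}\rangle_T\ge\frac{T}{2(K+1)}. \tag{11}$$

**Proposition 2.** *With $\sigma=\sum_i\sqrt{q_i}$, the rollout on this catalog satisfies*

$$\limsup\langle\mathbb EE_t\rangle_T\le\sigma^2+\rho\le2J^*+\rho.$$

*Proof.* The conditional expected reduction in an object's variance is exactly $P_t^2/Z_t$. Equation 6 and Cauchy–Schwarz give $Q'=P-P^+\ge P^2/\bar Z$. With $\sigma_T=\sum_i\sqrt{Q'_i}$, summation gives

$$\bar E\le\sigma_T\sqrt{\bar Z}\le\tfrac12(\sigma_T^2+\bar E+\rho).$$

Since $\sigma_T\to\sigma$, the first inequality follows.

An object's variance is at least $q_i$ times its age, provided $P_{i,0}\ge q_i$. For other initial values the same holds with the age counted from step $0$, which does not affect the limit. Equation 11, Cauchy–Schwarz, and $\sum_i(K_i+1)\le T+N$ then give $J^*\ge\sigma^2/2$. ∎

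The rollout thus matches the factor of two in [6], up to the noise term, without being given the square-root rates used there.

### 4.3 Tree Search

Measurement values do not affect these covariances. A converged depth-$d$ search with a trace objective therefore chooses $d$ looks to minimize $\sum_{k=1}^d\omega_kE_{t+k}$, executes the first, and replans. Assume $\omega_1>0$ and $\omega_k\ge0$, and define the *effective depth*

$$D=\frac{1}{\omega_1}\sum_{k=1}^d\omega_k .$$

An undiscounted sum of traces has $D=d$. The reward of [1] is the change in trace, which telescopes:

$$\sum_{k=0}^{d-1}\Gamma^k(E_{t+k}-E_{t+k+1})=E_t-(1-\Gamma)\sum_{k=1}^{d-1}\Gamma^{k-1}E_{t+k}-\Gamma^{d-1}E_{t+d}.$$

For $\Gamma<1$, this reward has $D=1/(1-\Gamma)$ at every depth $d\ge2$.

Consider a test catalog with one *fast* object, for which $q_i=q$, and $N-1$ *slow* objects, for which $q_i=1$. Let $R_i=1$ and $P_{i,0}=q_i$. At age $a$, an object's variance lies in $[q_ia,\ q_ia+1]$.

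**Theorem 3.** *On the test catalog with $q>D+1$, under any tie-breaking rule,*

$$\text{search: }\ \liminf\langle E_t\rangle_T\ge q+\frac{(N-1)(q-1-D)}{2D},$$

$$\text{rollout: }\ \limsup\langle\mathbb EE_t\rangle_T\le(\sqrt q+N-1)^2+N.$$

*As $q\to\infty$, the ratio of these bounds tends to $1+(N-1)/(2D)$.*

*Proof.* The rollout bound is Proposition 2.

Suppose an optimal plan begins with a slow object of variance $x$. Redirect that look to the fast object, whose variance is $P\ge q$, and keep the rest of the plan. The fast variance at the next step falls by $P^2/(P+1)\ge q-1$, and by monotonicity it is no larger afterward. The slow variance rises by at most $x$ at every later step, since the maps $y\mapsto y+1$ and $y\mapsto y/(y+1)+1$ are increasing and 1-Lipschitz.

Optimality therefore requires $x\sum_k\omega_k\ge\omega_1(q-1)$. A slow object is thus observed only at age at least $\ell=(q-1)/D-1$, and it receives at most $T/\ell$ looks. By Equation 11, its long-run mean variance is at least $\ell/2$. The fast object contributes at least $q$. ∎

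For the values $N=1000$ and $\Gamma=0.9$ used in [1], the limiting ratio exceeds 50. The largest-score baseline is the case $D=1$, with limiting ratio $(N+1)/2$. For $D\le N$, taking $q=N^2$ already gives a ratio of order $N/D$.

Short lookahead is known to be arbitrarily poor in other information-gathering problems [15]. Here it loses to its own rollout. This does not conflict with policy improvement results, since the search optimizes a truncated or discounted objective and is judged on long-run error.

### 4.4 Other Rollout Policies

Chen et al. [12] interpolate between uniform and greedy pivoting by raising the scores to a power. In a catalog, only the first power has a bounded ratio.

**Proposition 3.** *Fix $\gamma\ge0$ with $\gamma\ne1$, and sample in proportion to $s_{i,t}^\gamma$. On the test catalog with $q=(N-1)^2$ and $N\ge2$, the long-run expected error is at least $c_\gamma N^{|\gamma-1|/(\gamma+1)}J^*$, where $c_\gamma>0$ depends only on $\gamma$.*

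*Proof.* Write $N_0=N-1$. Proposition 2 gives $J^*\le6N_0^2$.

Suppose that, after some fixed time, an object is selected with probability at most $a/\ell$ whenever its age is at most $\ell$. At most $T/\ell$ looks can occur at larger ages, so $\mathbb EK\le(a+1)T/\ell+O(1)$. By Equation 11 and Jensen's inequality, its long-run expected age is at least $\ell/(2a+2)$.

For $\gamma>1$, take $\ell=q^{\gamma/(\gamma+1)}$. A slow object of age at most $\ell$ is selected with probability at most $(3\ell/q)^\gamma=3^\gamma/\ell$. The slow objects then contribute at least a constant times $N_0\ell=N_0^{2+(\gamma-1)/(\gamma+1)}$.

For $\gamma<1$, take $\ell=N_0^{(1-\gamma)/(1+\gamma)}$. After step $N_0$, at least $N_0/2$ slow objects have age above $N_0/2$. At age at most $\ell$, the fast object is therefore selected with probability at most $(3q\ell)^\gamma/(N_0/2)^{1+\gamma}\le12/\ell$. It contributes at least a constant times $q\ell=N_0^2\ell$. ∎

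## 5. DISCUSSION

The results suggest that the proportional rollout should be a baseline in its own right, since an advantage over the largest-score tasker need not come from lookahead. Theorem 3 is a worst-case statement about converged search, however. It does not determine the source of the improvement in the simulations of [1].

Theorem 1 also supplies a safeguard. In a stationary catalog, an observer may execute the rollout draw with a fixed probability $c$ and follow any planner otherwise. Its guarantee then remains independent of catalog size, which rules out the loss in Theorem 3.

Several limitations remain. The general constants are very large and have not been optimized, and a small constant is proved here only for random walks. Error is measured in the observer's measurement space, so the bounds do not cover an arbitrary weighted trace of the state covariance. Theorem 2 controls most steps but not the mean error. Exponentially unstable motion, as in parts of cislunar space, lies outside the growth hypothesis. Slew constraints and missed detections are not modeled.

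## 6. CONCLUSION

Sampling objects in proportion to their predicted error, introduced in [1] as a way to propose actions for tree search, has guarantees of its own. On stationary catalogs it is within a factor of the best schedule that depends only on the state dimension and the number of observers, apart from any noise term placed in the score. Under regular growth and recurring visibility, a related bound holds on most steps for time-varying models. Converged search with the discounted trace reward has no guarantee that is uniform in catalog size, and can be worse than its rollout by a factor linear in the number of objects.
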